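# Calibrating Generative Models Exactly with Small Batches and Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be fine-tuned toward $d$ moment constraints with a penalty, which stores nothing but is biased, or with Lagrange multipliers, which remove the bias but add $d$ variables. We ask what lies between. Consider updates that see the statistics and log-likelihood ratios of $M$ fresh samples and keep $k$ real numbers between steps. In the worst case over finite-valued statistics, the least batch size that permits exact calibration is $\lceil (d+1)/(k+1)\rceil$ or one more. Batch size and memory therefore multiply, and about $\sqrt d$ of each is enough. For updates of bounded polynomial degree they only add. We also introduce CGM-regress, a least-squares modification of the penalty method that is exact at every penalty weight once $M+k\ge d+2$.

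## 1 Introduction

Calibration seeks the distribution nearest to a base model, in Kullback-Leibler (KL) divergence, whose expectations take prescribed values. Smith, Diamant and Trippe (2025) give two fine-tuning algorithms for it. CGM-relax needs only the current batch, but its optimum misses the constraint at every positive KL weight. CGM-reward aims at the right distribution, but it must first estimate one multiplier per constraint. Their augmented Lagrangian variant also keeps one multiplier per constraint.

It is not obvious that anything needs to be stored. At the solution, the log-ratio of the model to the base model is affine in the statistic, and its slopes are the multipliers. The model already holds them, provided an update can read them back from a small batch. We determine when it can.

**Problem statement.** Let $X$ be a finite sample space, $p$ a positive base distribution, and $h:X\to\mathbb R^d$ a statistic. We shift the target to $h^*=0$ and assume that it is interior to the convex hull of $h(X)$. For a positive model $q=p_\theta$, write
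$$l=\log(q/p),\qquad z=(h,l),\qquad \mu=\mathbb E_q[h].$$
The maximum entropy solution $q^*(p)$ minimizes $\mathrm{KL}(q\|p)$ subject to $\mu=0$. It is the only model with $\mu=0$ and $l=c+\alpha^\top h$ for some $c,\alpha$ (Csiszár, 1975). The intercept is $c=\mathrm{KL}(q^*\|p)$.

A *rule* with batch size $M$ and memory $u\in\mathbb R^k$ draws $x_1,\dots,x_M$ independently from $q$ and updates
$$\theta\leftarrow\theta-\frac{\eta}{M}\sum_m A(u;z_m,z_{-m})\,\nabla_\theta\log p_\theta(x_m),\qquad u\leftarrow u-\eta\,U(u;z_1,\dots,z_M).$$
The advantage $A$ and memory update $U$ are $C^1$ in $u$ and the log-ratios. They may depend arbitrarily on the statistics and may be designed for the given $h$, but not for $p$.

Put $a(z)=\mathbb E[A(u;z,z_2,\dots,z_M)]$. For a fully expressive model, the mean update vanishes if and only if
$$a(z(x))\text{ is constant in }x,\qquad \mathbb E[U]=0.\tag{1}$$
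These are $|X|-1+k$ equations in as many unknowns $(q,u)$. A solution is an *equilibrium*. It is *nondegenerate* if the Jacobian is invertible, as it is at any exponentially stable equilibrium.

A rule is *exact at $p$* if it has a nondegenerate equilibrium with $q=q^*(p)$, and the continuation of that equilibrium to each nearby base model $p'$ has $q=q^*(p')$. It is *exact* if it is exact at every $p$. We ask which pairs $(M,k)$ admit an exact rule.

For example, CGM-relax has $k=0$ and
$$A=\lambda(l_1-\bar l_{-1})+2h_1^\top\bar h_{-1},$$
where bars average over the other samples. It is not exact. An online form of CGM-reward has $M=1$, $k=d$, $A=l-u^\top h$ and $U=he^{u^\top h-l}$, and it is exact. Every surrogate loss $\mathbb E[\Phi(u;z_1,\dots,z_M)]$ with $\Phi$ smooth and symmetric also yields a rule, with $A=M(\Phi+\partial_{l_1}\Phi)$ and $U=\pm\nabla_u\Phi$.

**Related work.** The calibration methods we know of either store all $d$ multipliers (Khalifa et al., 2021; Smith et al., 2025) or accept the bias of a penalty (Smith et al., 2025; Diamant and Trippe, 2026).

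The closest precedent for our question is multi-observation elicitation (Casalaina-Martin et al., 2017), which trades the number of observations in a loss against the dimension of a report. There the data distribution is fixed and the report must carry the answer. Here the sampling distribution is itself being optimized and already encodes the multipliers, so those bounds do not apply. Appendix A credits the other ideas we use.

## 2 Calibrating Without Bias with CGM-regress

CGM-relax centers the log-ratios by subtracting a batch mean. At $q^*$ the centered ratios still vary with $h$, so they pull the model off the constraint. We remove this pull by subtracting a regression on $h$ instead.

Split $h=(h',h'')$ with $h'\in\mathbb R^k$ and $0\le k\le d$. The coefficients of $h'$ are stored, and the others are refitted in each batch.

> **Algorithm 1: CGM-regress fine-tuning**
>
> **Input:** $p$, $h=(h',h'')$, $M$, and $\lambda>0$. Set $p_\theta\leftarrow p$ and $u\leftarrow0$.
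>
> **While** not converged:
> 1. Draw $x_1,\dots,x_M\sim p_\theta$ and compute $h_m$ and $l_m$.
> 2. Let $r_1,\dots,r_M$ be the least-squares residuals of $l_m-u^\top h'_m$ on $(1,h''_m)$.
> 3. $\theta\leftarrow\theta-\frac{\eta}{M}\sum_m(\lambda r_m+2h_m^\top\bar h_{-m})\nabla_\theta\log p_\theta(x_m)$.
> 4. $u\leftarrow u+\frac{\eta\lambda}{M}\sum_m r_mh'_m$.

> **Theorem 2.1.** If $M+k\ge d+2$, then for every statistic and every $\lambda>0$, CGM-regress is exact and has a unique equilibrium. This equilibrium is locally exponentially stable for the mean dynamics in any smooth model class that contains $q^*$ and has nonsingular Fisher information there.

At the equilibrium the residuals vanish in every batch, so they add no gradient noise.

The protein experiments of Smith et al. have $d=99$. Their ESM3 batch size of 256 meets the condition with $k=0$, and their Genie2 batch size of 64 meets it with $k=37$. Appendix B.1 gives the proof.

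## 3 Trade-offs: Determining when Exact Calibration Is Possible

CGM-regress spends one sample or one stored number on each constraint. We show that arbitrary rules can do much better, while rules of bounded degree gain at most a constant factor.

### 3.1 The Product Law

> **Theorem 3.1.**
>
> (i) If $(M-1)(k+1)\ge d+1$, every statistic on a finite sample space admits an exact rule with a unique equilibrium.
>
> (ii) There is a statistic with values in $\{-1,0,1\}^d$ for which every exact rule satisfies
> $$M(k+1)\ge d+1.$$

Together these determine the least batch size to within one sample for every $d$ and $k$. With 99 constraints and nine stored numbers, eleven samples always suffice and nine do not.

The lower bound does not assume that the memory holds multipliers. It may hold running moments, critic weights or anything else.

**Why memory multiplies.** The multipliers can be recovered from $d+1$ conditional means of $l$. Each is a ratio of expectations, so clearing all the denominators takes a product of $d+1$ expectations. We instead clear them in $k+1$ groups, and store the $k$ factors that put the groups on a common scale (Appendix B.2).

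**Robustness of the lower bound.** The proof of (ii) uses specially chosen base models. At the cost of a factor of two, the obstruction is present at all base models.

**Proposition 3.2.** *Let $X$ consist of one point with $h=0$ and $d+k+2$ further points, any $d$ of which have linearly independent statistics. A rule that is exact at even one base model satisfies*
$$2M(k+1)\ge d+k+2.$$

Appendix C proves both lower bounds.

### 3.2 The Sum Law

The rule in Theorem 3.1(i) tests whether $h$ equals particular values. The advantages of CGM-relax and CGM-reward are instead low-degree polynomials. We say that a rule has *degree $D$* if, for each $u$, its advantage is a polynomial of degree at most $D$ in each $z_m$. No such condition is placed on $U$.

> **Theorem 3.3.** For each $D\ge1$ there is a finite-valued statistic for which any rule of degree $D$ that is exact at even one base model satisfies
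> $$D(M-1)+k\ge d.$$
> Conversely, if $k\le d$ and $M+k\ge d+2$, a single rule of degree 2 is exact for all statistics.

The converse uses a determinant-weighted CGM-regress (Appendix B.1). Appendix D proves the lower bound.

### 3.3 Relationship Between the Product and Sum Laws

For $k\le d$, the worst-case batch size obeys the following bounds.

| Rules | Necessary | Sufficient |
|---|---|---|
| Arbitrary | $M\ge\frac{d+1}{k+1}$ | $M\ge\frac{d+1}{k+1}+1$ |
| Degree $D\ge2$ | $M\ge\frac{d-k}{D}+1$ | $M\ge d-k+2$ |

Averaging a rule over sub-batches leaves (1) unchanged. The lower bounds therefore apply to the number of samples that interact in one term. A rule built from pairs, as CGM-relax is, needs $k\ge(d-1)/2$ in the worst case, however large its nominal batch.

## 4 Conclusion

Exact calibration does not require a multiplier for each constraint. In the worst case it requires the product of batch size and memory to grow linearly in $d$, and for bounded-degree rules their sum must do so.

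These results concern equilibria and local stability for expressive models. They give no convergence rates, and we have not tested CGM-regress empirically. The rule attaining the product law serves to show tightness, as its signal can be exponentially small in $M$. We leave open the one-sample gap in Theorem 3.1 and whether the product law is attainable for continuous statistics.

## References

Ablin, P. and Peyré, G. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

Andreotti, A. and Grauert, H. Théorèmes de finitude pour la cohomologie des espaces complexes. *Bull. Soc. Math. France*, 1962.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. *COLT*, 2017.

Choudhary, H., Facchinei, F., Kungurtsev, V., Lampariello, L., and Scutari, G. Ghost stochastic approximation for nonconvex optimization with expectation constraints. arXiv:2307.02943, revised 2026.

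Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

Dereziński, M. and Mahoney, M. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

Diamant, N. and Trippe, B. Calibrating generative models to feature distributions with MMD finetuning. arXiv:2606.19496, 2026.

Fletcher, R. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, 1970.

Frongillo, R., Kimpara, D., and Waggoner, B. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

Halmos, P. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

Khalifa, M., Elsahar, H., and Dymetman, M. A distributional approach to controlled text generation. *ICLR*, 2021.

Liu, K., Chen, M., Xiong, S., and Xia, Y. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.

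Malkin, N., Jain, M., Bengio, E., Sun, C., and Bengio, Y. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.

Richter, L., Boustati, A., Nüsken, N., Ruiz, F., and Akyildiz, Ö. D. VarGrad: A low-variance gradient estimator for variational inference. *NeurIPS*, 2020.

Seidenberg, A. Derivations and integral closure. *Pacific J. Math.*, 1966.

Smith, H., Diamant, N., and Trippe, B. Calibrating generative models to distributional constraints. arXiv:2510.10020, 2025.

Vary, S., Ablin, P., Gao, B., and Absil, P.-A. Optimization without retraction on the random generalized Stiefel manifold. *ICML*, 2024.

## Appendix Contents

- Appendix A: Extended Discussion of Related Work
- Appendix B: Exact Rules
- Appendix C: Lower Bounds for Arbitrary Rules
- Appendix D: Lower Bound for Polynomial Rules

## A Extended Discussion of Related Work

**Eliminating multipliers.** Least-squares multipliers are classical (Fletcher, 1970). Adding a projected gradient to a penalty gradient is the landing method of Ablin and Peyré (2022), which Vary et al. (2024) extend to sampled orthogonality constraints. CGM-regress follows this pattern, with the projection taken inside the batch. Determinant weights are used to debias sampled inverses by Dereziński and Mahoney (2019).

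**Storing versus refitting.** Trajectory balance stores an unknown intercept (Malkin et al., 2022), whereas VarGrad refits it in each batch (Richter et al., 2020). CGM-regress makes the same choice for each slope.

**Finite-batch bias.** Expectations of $M$-sample functions are polynomials of degree $M$ in the sampling distribution (Halmos, 1946). Frongillo et al. (2022) use this fact to characterize proper losses for generative models. Liu et al. (2026) study the bias of particular primal-dual dynamics. Choudhary et al. (2026) debias constrained updates using batches of unbounded random size.

**Geometry.** Our lower bounds count degrees on a level set of the memory, which may be curved and singular. Appendix C.3 is modeled on the adjunction formula. Appendix D adapts the classical combination of partial curvature positivity and the maximum principle (Andreotti and Grauert, 1962).

## B Exact Rules

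Our assumption on $h$ makes $\Sigma=\mathrm{Cov}_q(h)$ positive definite. Inner products below are in $L^2(q)$.

### B.1 CGM-regress

*Proof of Theorem 2.1 and the converse in Theorem 3.3.* Let $Z$ have rows $(1,h''_m)$, and let $P$ project onto the orthogonal complement of its columns. We allow the residuals to be multiplied by a weight $\omega$, equal to either $1$ or $\det Z^\top Z$.

For a function $\phi$ on $X$, let $\boldsymbol\phi$ be its vector of values on the batch, and define
$$(R\phi)(x)=\mathbb E[\omega(P\boldsymbol\phi)_1\mid x_1=x].$$
Exchangeability gives $\langle\psi,R\phi\rangle=M^{-1}\mathbb E[\omega\boldsymbol\psi^\top P\boldsymbol\phi]$. Thus $R$ is symmetric and positive semidefinite, and it annihilates affine functions of $h''$.

It annihilates nothing else. If $\phi$ is not affine in $h''$, some $d-k+2$ points have linearly independent rows $(1,h'',\phi)$. The batch contains these points with positive probability, and then $\omega>0$ and $P\boldsymbol\phi\ne0$.

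**Equilibria.** With $\rho=l-u^\top h'$,
$$a=\lambda R\rho+2\mu^\top h,\qquad \mathbb E[U]=-\lambda\langle h',R\rho\rangle .$$
At an equilibrium, $R\rho$ is orthogonal to $1$, $h''$ and $h'$. Taking the covariance of $a$ with $h$ gives $\Sigma\mu=0$, so $\mu=0$. Then $R\rho$ is constant with mean zero, so it vanishes. Hence $\rho$ is affine in $h''$. It follows that $q=q^*$ and that $u$ consists of the first $k$ multipliers. This pair is indeed an equilibrium.

**Stability.** At this pair $a=0$, and $R\rho=0$ whichever distribution is used to define $R$. Derivatives of $R$, of the scores and of the outer expectation therefore drop out of the Jacobian.

For a perturbation $(\xi,\dot u)$ of $(\theta,u)$, put $\phi=\xi^\top\nabla_\theta\log p_\theta$ and $\chi=\phi-\dot u^\top h'$. The Jacobian of $(\mathbb E[a\nabla_\theta\log p_\theta],\mathbb E[U])$ is the symmetric matrix with quadratic form
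$$\lambda\langle\chi,R\chi\rangle+2\|\mathbb E[h\phi]\|^2 .$$
If this vanishes, $\phi$ is affine in $h$ and orthogonal to $1$ and $h$, so $\phi=0$. Then $\xi=0$ by nonsingularity of the Fisher information, and $\dot u=0$ because $\Sigma\succ0$. The Jacobian is thus positive definite. This proves stability, and taking a parameterization of the whole simplex proves nondegeneracy.

**Degree.** For $\omega=\det Z^\top Z$, we have
$$\omega(P\boldsymbol\rho)_1=\det\big([Z,e_1]^\top[Z,\boldsymbol\rho]\big).$$
By Cauchy-Binet this is a sum of products of two determinants, each affine in every $z_m$. The rule has degree 2. ∎

### B.2 Grouped Interpolation

*Proof of Theorem 3.1(i).* Choose affinely independent values $y_0,\dots,y_d\in h(X)$, with barycentric coordinates $\beta_i(h)$. Partition their indices into possibly empty groups $G_0,\dots,G_k$ of size at most $M-1$. Define
$$\pi_i=p(h=y_i),\qquad \bar l_i=\mathbb E_p[l\mid h=y_i],\qquad f_j=\prod_{i\in G_j}\pi_i .$$
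We have $\pi_i=\mathbb E_q[e^{-l}\mathbf 1\{h=y_i\}]$ and $\pi_i\bar l_i=\mathbb E_q[le^{-l}\mathbf 1\{h=y_i\}]$. So $f_j$ and $f_j\bar l_i$, for $i\in G_j$, are products of at most $M-1$ expectations under $q$. Using one sample per factor, and setting $u_0=1$, we obtain a rule with
$$a(z)=f_0\,l-\sum_{j=0}^k u_j\sum_{i\in G_j}f_j\bar l_i\,\beta_i(h)+\mu^\top h,\qquad \mathbb E[U_j]=u_jf_j-f_0\quad(1\le j\le k).$$

At an equilibrium $u_j=f_0/f_j$. Therefore $a=f_0(l-\Pi l)+\mu^\top h$, where $\Pi l=\sum_i\bar l_i\beta_i(h)$ is a linear projection onto the affine functions of $h$. If $a$ equals a constant $C$, applying $\Pi$ gives $\mu^\top h=C$. Hence $\mu=0$, $C=0$ and $l=\Pi l$, so $q=q^*$. Conversely, this is an equilibrium.

For nondegeneracy, take a null vector $(\phi,\dot u)$ of the linearization, where $\phi=\dot q/q$. The $f_j$ do not depend on $q$, so $\dot u=0$. Then $f_0(\phi-\Pi\phi)+h^\top\mathbb E[h\phi]$ is constant. As before, $\phi$ is affine in $h$ and orthogonal to $1$ and $h$, so $\phi=0$. ∎

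## C Lower Bounds for Arbitrary Rules

We first choose coordinates in which the equilibrium equations are polynomial. We then freeze the memory and compare the degree of a Jacobian minor with the zeros it is forced to have.

We use two standard facts. Near a point of maximal rank, the level sets of a $C^1$ map into $\mathbb R^k$ are manifolds of codimension at most $k$. The real points of a complex variety of dimension $j$ have real dimension at most $j$.

### C.1 Polynomial Equilibrium Equations

Let $X$ contain a point $*$ with $h(*)=0$ and points $1,\dots,n$ with $h(i)=y_i$. Let
$$K=\Big\{\xi\in\mathbb R^n:\sum_i\xi_iy_i=0\Big\}.$$
Fix $c>0$ and put $l(*)=c$. Give point $i$ weight $\nu(i)=w_i>0$ and log-ratio $l(i)=c+b_i$. There are two cases.

- **General position.** Use the statistic of Proposition 3.2, so that $n=d+k+2$ and $\dim K=k+2$. Restrict $w$ to $K$.
- **Symmetric.** Take $n=d+1$, $y_i=e_i$ for $i\le d$, and $y_n=-\sum_ie_i$. Then $K$ is spanned by $(1,\dots,1)$. For each $i$, add a mirror point with statistic $-y_i$, weight $w_i$ and log-ratio $c-b_i$. Here $w$ is unrestricted.

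In both cases set
$$\nu(*)=\sum_{x\ne*}\nu(x)\frac{e^{-l(x)}-1}{1-e^{-c}},\qquad q=\frac{\nu}{\nu(X)},\qquad p=qe^{-l}.$$
When $\nu(*)>0$, both $p$ and $q$ are positive probability distributions and $q$ is calibrated. Moreover, $q=q^*(p)$ if and only if $b\perp K$.

We work near a point with $b\perp K$ at which the rule is exact. In the symmetric case, take $w=(1,\dots,1)$, $b=(1,\dots,1,-d)$ and $c<\log\cosh1$, which makes $\nu(*)>0$. In the other case, exactness at $p$ is an open condition, so we may assume that $p$ is miscalibrated. Its solution then belongs to the family with $c=\mathrm{KL}(q^*\|p)$.

Let $F(w,b,u)$ list the functions
$$\nu(X)^Mq(x)\,[a(z(x))-a(z(*))]\quad(x\neq*),\qquad \nu(X)^M\,\mathbb E[U].$$
Write $u^*(w,b)$ for the memory at the continued equilibrium for the base model $p(w,b)$. It is $C^1$ by the implicit function theorem.

**Lemma C.1.**

(a) *Each component of $F$ is a homogeneous polynomial of degree $M$ in $w$, and its derivative in $b_i$ is divisible by $w_i$.*

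(b) *At nearby points of $\mathcal Z=\{b\perp K,\ u=u^*(w,b)\}$, $F$ vanishes. Its differentials there span the same space as the components of $d(u-u^*)$ together with $\xi^\top db$ for $\xi\in K$.*

*Proof.* Each component is a sum of terms of the form $\nu(x_1)\cdots\nu(x_M)$ times a function of $u,l(x_1),\dots,l(x_M)$. Every $\nu(x)$ is linear in $w$. The variable $b_i$ enters only through a point of weight $w_i$ or through the coefficient of $w_i$ in $\nu(*)$. This proves (a).

By nondegeneracy and exactness, the nearby solutions $(p,q,u)$ of (1) form the graph of $p\mapsto(q^*(p),u^*(p))$. The differentials of (1) span its conormal space. The functions $u-u^*(p)$ and $\sum_i\xi_i(l(i)-l(*))$, for $\xi\in K$, vanish on the graph, so their differentials lie in this span. Pulling back to $(w,b,u)$ gives one inclusion in (b). The other holds because $F$ vanishes on the manifold $\mathcal Z$. ∎

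### C.2 Statistics in General Position

*Proof of Proposition 3.2.* Let the rows of $B$ be a basis of $K$. By Lemma C.1, we may retain $s=2k+2$ components of $F$ so that, locally on $\mathcal Z$,
$$dF=C\begin{pmatrix}d(u-u^*)\\ B\,db\end{pmatrix}$$
with $C$ invertible.

By general position, a nonzero vector of $K\otimes\mathbb C$ has at most $k+1$ zero coordinates. Hence $\det B_I\ne0$ for every set $I$ of $k+2$ columns. Define
$$\Delta_I=\frac{\det[\partial_uF,\ \partial_{b_I}F]}{\det B_I}.$$
This is homogeneous of degree $sM$ in $w$ and divisible by $\prod_{i\in I}w_i$. On $\mathcal Z$, every $\Delta_I$ equals $\det C\neq0$.

Fix $b$, and fix $u$ at a value whose level set for $u^*(\cdot,b)$ in $K$ contains a manifold of dimension at least 2. Consider the cone in $K\otimes\mathbb C$ on which all the $\Delta_I$ agree. It has an irreducible component $Y$ of dimension at least 2 on which their common value $\Delta$ is not identically zero.

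At any nonzero point of $Y$, some $I$ contains all the vanishing coordinates. So $\Delta/(w_1\cdots w_n)$ is regular on $Y\setminus\{0\}$. It is a nonzero section of $\mathcal O(sM-n)$ on an irreducible projective variety of positive dimension. Therefore $sM\ge n$. ∎

### C.3 The Sharp Bound

In the symmetric case we can extract only one factor $w_i$ at a time, although several coordinates may vanish together. The next lemma shows that one factor is enough.

We use the theorem of Seidenberg (1966): *if $\mathcal R$ is a Noetherian domain containing $\mathbb Q$, then a derivation of its fraction field that preserves $\mathcal R$ also preserves the integral closure of $\mathcal R$.*

**Lemma C.2.** *Let $Y\subset\mathbb C^n$ be irreducible of codimension $r<n$ and contained in no coordinate hyperplane. Let $G_1,\dots,G_r$ be polynomials vanishing on $Y$, and let $|J|=n-r$. Then*
$$\frac{\det(\partial G/\partial w_{J^c})}{\prod_{j\in J}w_j}$$
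*has at most a simple pole along each prime divisor of the normalization $\widetilde Y$.*

*Proof.* Define
$$\{f_1,\dots,f_{n-r}\}=\det\frac{\partial(G,f)}{\partial w}\bigg|_Y .$$
This is zero if some $f_j$ vanishes on $Y$, since at each smooth point $r+1$ of its rows then lie in an $r$-dimensional conormal space. The bracket is therefore a derivation of $\mathbb C[Y]$ in each argument, and it extends to rational functions.

At a general point of a prime divisor $E$, both $\widetilde Y$ and $E$ are smooth. Since $\widetilde Y\to Y$ is finite, some $n-r-1$ of the coordinates $w_j$, denoted $\sigma$, are local coordinates on $E$. Take $t\in\mathbb C[\widetilde Y]$ vanishing to first order along $E$. Then $(t,\sigma)$ are local coordinates on $\widetilde Y$.

The derivation $f\mapsto\{f,\sigma\}$ preserves $\mathbb C[Y]$, so $\{t,\sigma\}$ is regular on $\widetilde Y$ by Seidenberg's theorem. By the chain rule, the function in the lemma equals
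$$\pm\{t,\sigma\}\,\det\frac{\partial(\log w_j)_{j\in J}}{\partial(t,\sigma)} .$$
Near a general point of $E$, each $w_j$ is a power of $t$ times a unit. Only the $t$ column can have a pole, and that pole is simple. ∎

*Proof of Theorem 3.1(ii).* Use the symmetric statistic, so that $n=d+1$.

**Freezing the memory.** Move the base point $(w^0,b^0)$ slightly within $\{\sum_i b_i=0\}$ so that, on this hyperplane, the ranks of $du^*$ and $\partial_wu^*$ are locally constant. Call the second rank $r$, and fix $u=u^*(w^0,b^0)$. Locally,
$$\mathcal Y=\Big\{(w,b):\sum_i b_i=0,\ u^*(w,b)=u\Big\}$$
is a manifold of codimension $s\le k+1$. By Lemma C.1, we may retain $s$ components of $F$ whose differentials in $(w,b)$ form a basis of its conormal spaces.

The projection of $\mathcal Y$ to $b$ has constant rank. Its local image is a manifold, and its fiber $Y_0$ over $b^0$ has codimension $r$ in $w$-space. Along $Y_0$, the conormal vectors of $\mathcal Y$ with no $dw$ component form a fixed space $N$, namely the conormal space of the image at $b^0$. This space has dimension $s-r$ and contains $(1,\dots,1)$.

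Near $w^0$, the fiber $Y_0$ is cut out by $r$ of the polynomials $F(\cdot,b^0,u)$ with independent differentials. Let $Y$ be the irreducible component of their complex zero set through $w^0$. It is a cone of codimension $r$. It contains the positive vector $w^0$, so $r<n$ and $Y$ lies in no coordinate hyperplane. A neighborhood of $w^0$ in $Y_0$ is Zariski dense in $Y$, so polynomial identities there extend to $Y$. In particular, $F$ vanishes on $Y$.

**Comparing minors.** Choose $J$ of size $n-r$ so that $\partial F/\partial w_{J^c}$ has rank $r$ at $w^0$. For $|I|=s-r$, put
$$\Delta_I=\det[\partial F/\partial w_{J^c},\ \partial F/\partial b_I].$$
This is homogeneous of degree $sM-r$ in $w$.

Let the rows of $B$ be a basis of $N$. At each point of $Y_0$, row operations turn the last $s-r$ rows of $dF$ into $(0,B)$. Hence $\Delta_I=\Delta\det B_I$ on $Y_0$, where $\Delta$ does not depend on $I$ and $\Delta(w^0)\ne0$. We may take $\Delta$ to be a constant multiple of one of the polynomials $\Delta_I$. The identities then hold on $Y$.

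Since $(1,\dots,1)\in N$, no column of $B$ is zero. Each index $i$ thus belongs to some $I$ with $\det B_I\neq0$. Expand that $\Delta_I$ along its last $s-r$ columns and apply Lemma C.1(a). For every $i$, this gives polynomials $C_{i,S}$ with
$$\Delta=w_i\sum_{|S|=r}C_{i,S}\,\det(\partial F_S/\partial w_{J^c})\quad\text{on }Y.\tag{2}$$

**Counting the degree.** Let $\Lambda=\Delta/\prod_{j\in J}w_j$. On $\widetilde Y$, it can have a pole only along a divisor where some $w_i$ vanishes. Use (2) with that $i$. By Lemma C.2, the sum divided by $\prod_{j\in J}w_j$ has at most a simple pole, and the factor $w_i$ cancels it.

Thus $\Lambda$ is regular on the normal variety $\widetilde Y$. It is integral over $\mathbb C[Y]$, and so is bounded on bounded subsets of $Y$. But
$$\Lambda(\tau w^0)=\tau^{sM-n}\Lambda(w^0),\qquad\Lambda(w^0)\ne0 .$$
Letting $\tau\to0$ forces $sM\ge n$. Since $s\le k+1$, we obtain $M(k+1)\ge d+1$. ∎

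## D Lower Bound for Polynomial Rules

We show that an exact rule computes, from moments, a normal vector to the hyperplane $l=c+\alpha^\top h$. We then maximize the length of that vector over a complexified level set of the memory.

*Proof of the lower bound in Theorem 3.3.* Let $X$ be the grid $\{-D,\dots,D\}^d$ with a second copy of the origin, and let $h$ be the position. As in Appendix C.1, we may assume exactness at a miscalibrated base model. Its solution has $c>0$ and $\alpha\ne0$. Put $o=(0,c)$ and $m=M-1$.

**Extracting a normal.** For a measure $\nu$ with barycenter $o$, collect its central moments as
$$T=\Big(\int(z-o)^{\otimes j}\,d\nu\Big)_{0\le j\le D,\ j\ne1}.$$
The covector
$$v(u;T)=\nabla_z\int A(u;z,\cdot)\,d\nu^{\otimes m}\,\Big|_{z=o}$$
is a homogeneous polynomial of degree $m$ in $T$.

At the equilibrium, $a(h,c+\alpha^\top h)$ has degree at most $D$ and is constant on the grid, so it is constant everywhere. Thus $v$ annihilates $H_\alpha=\{(h,\alpha^\top h):h\in\mathbb R^d\}$.

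Also $v\ne0$. To see this, move mass between the two copies of the origin, keeping $p$ and $u$ fixed. For any function $\Phi(z)$ that is $C^1$ in $l$, the two copies contribute $\pm(\Phi+\partial_l\Phi)(o)$ to the derivative of $\mathbb E_q[\Phi]$, and these cancel. So the function $a$ and the vector $\mathbb E[U]$ are unchanged to first order. If $\partial_la(o)$ were zero, all of (1) would be unchanged to first order, contradicting nondegeneracy.

**Freezing the memory.** Let $\mathcal I$ be the set of pairs $(T,H)$ in which $H\subset\mathbb C^{d+1}$ is a linear hyperplane and each $T_j$ lies in $\mathrm{Sym}^jH$. It is a vector bundle over projective space, and hence smooth.

The monomials of degree at most $D$ and the function $e^{-\alpha^\top h}$ are linearly independent on the grid. Indeed, the exponential has a nonzero difference of order $D+1$ along some axis. So every nearby real pair $(T,H_\alpha)$ is realized by positive weights $\nu$ on $X$, chosen smoothly, with
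$$l=c+\alpha^\top h,\qquad \int h\,d\nu=0,\qquad \int(e^{-l}-1)\,d\nu=0 .$$
After normalization, these weights are the maximum entropy solution for a nearby base model.

The equilibrium memory is therefore a $C^1$ function on a real open subset of $\mathcal I$. Fix $u$ on a level set of codimension at most $k$. The variety $\{(T,H)\in\mathcal I: v(T)|_H=0\}$ then has an irreducible component $\mathcal Y$ of codimension at most $k$ that contains a point with $T\ne0$ and $v(T)\ne0$. This component is invariant under scaling $T$.

**The maximum principle.** Use the standard Hermitian norms. By compactness and homogeneity, $\|v(T)\|/\|T\|^m$ attains a positive maximum on $\mathcal Y\cap\{T\neq0\}$, at some $(T^0,H^0)$ with $\|T^0\|=1$.

Choose orthonormal coordinates in which $H^0=\mathbb C^d\times\{0\}$. For $t\in\mathbb C^d$, define $g_t(y)=(y,t^\top y)$ on $H^0$, and let it act on tensors. Since $g_t^*g_t=\mathbb I+\bar t\,t^\top$,
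$$\|g_tT^0\|^2=1+Q(t)+O(\|t\|^4),$$
where $Q$ is a positive semidefinite Hermitian form with trace $\sum_jj\|T^0_j\|^2\le D$. At most $mD$ eigenvalues of $mQ$ can therefore be 1 or larger.

Suppose that $k<d-mD$. Then $\|t\|^2-mQ(t)$ is positive definite on a subspace $E$ of dimension $k+1$. Because $\mathcal I$ is smooth and $\mathcal Y$ has codimension at most $k$, the set
$$\Gamma=\{t\in E:(g_tT^0,g_tH^0)\in\mathcal Y\}$$
has dimension at least one at the origin.

On $\Gamma$ we have $v(g_tT^0)=\gamma(t)(-t,1)$, where the last coordinate $\gamma$ is a polynomial in $t$. Maximality gives
$$|\gamma(t)|^2\,(1+\|t\|^2)\le|\gamma(0)|^2\,\big(1+mQ(t)+O(\|t\|^4)\big).$$
Thus $|\gamma|$ has a strict local maximum on $\Gamma$ at the origin. This contradicts the maximum modulus principle on a complex curve in $\Gamma$ through that point. Hence $k\ge d-D(M-1)$. ∎
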